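# The discretization complexity of regularized linear-quadratic control problems with L¹-control cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many degrees of freedom are needed to approximate the optimal control of an $L^2$-regularized linear-quadratic problem with box constraints and $L^1$-control cost, when the mesh and the polynomial degrees may be chosen freely. The problems are convex and have constant coefficients, horizon 1 and a system matrix of norm at most 1. Their dimensions and remaining data are bounded by $\nu$. Nothing is assumed about the switching structure. For a regularization parameter $\alpha\in(0,1]$ and an accuracy $\varepsilon$ with $C\log(\nu/\alpha)\le\log(1/\varepsilon)\le\nu^c$, the worst case is
$$\alpha^{-1/2}\,2^{\Theta\left(\sqrt{\log\nu\,\log(1/\varepsilon)}\right)}.$$
An explicit algorithm attains every convergence order $k$ with $\nu^{O(k)}\alpha^{-1/2}\varepsilon^{-1/k}$ degrees of freedom, and the exponent of $\nu$ must grow linearly in $k$. Under the exponential time hypothesis, the same growth is necessary in the running time of any algorithm that merely evaluates the optimal state at a given time.

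**Keywords:** Optimal Control, $L^1$-Minimization, Regularization, Adaptive Discretization, Lower Bounds, Computational Complexity.

## 1 Introduction

A term $\frac\alpha2\|u\|_{L^2}^2$ is added to a control problem in order to make it easier to solve numerically. Much is known about the error that this term introduces. We ask how hard the regularized problem itself is, and how the answer depends on $\alpha$.

Alt/Seydenschwanz [1] prove error estimates for regularization and Euler discretization of linear-quadratic problems with bang-bang solutions. Schneider/Alt [2] obtain first order estimates for problems with an additional cost $\beta\|u\|_{L^1}$, assuming finitely many simple switchings. For coercive problems with control constraints, Dontchev/Hager/Veliov [3] prove second order convergence of Runge–Kutta schemes. Hager et al. [4] obtain higher orders for $hp$-collocation under smoothness assumptions on the solution, and Nita et al. [5] observe high orders numerically when the mesh points are free.

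For one fixed problem with constant data and $\alpha>0$ the number of arcs is finite (see Sussmann [6]), so a suitable mesh gives exponential convergence. This says nothing about the growth of the constants with the dimension or with $1/\alpha$.

In the present paper we determine that growth for the problems of [2] with constant coefficients, normalized as in Sect. 2. Let $\nu$ bound the dimensions and the data.

- For every $k$, accuracy $\varepsilon$ is reached with $\nu^{Ck}\alpha^{-1/2}\varepsilon^{-1/k}$ degrees of freedom, provided $\log(1/(\alpha\varepsilon))\le\nu$. No structural assumption is needed, and the approximation is computed by an explicit algorithm (Theorem 1).
- For $C\log(\nu/\alpha)\le\log(1/\varepsilon)\le\nu^c$, the best choice of $k$ gives $\alpha^{-1/2}2^{O(\sqrt{\log\nu\log(1/\varepsilon)})}$. This is optimal among all piecewise polynomial approximations, up to the constant in the exponent (Theorem 2). In particular, exponential convergence with constants polynomial in the dimension is impossible.
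- For fixed $\alpha$, and assuming the exponential time hypothesis, the running time is optimal in the same sense among all deterministic algorithms, whether or not they discretize (Theorem 3).

The lower bounds use several known ideas. Iterated tent maps generate oscillations in Telgarsky [7]. Šíma/Orponen [8] let symmetric networks imitate directed ones by grading the weights. Kawamura [9] carries out computations by layers of weakly coupled integrators, and so proves that Lipschitz initial value problems can be PSPACE-complete. We also use the doubling of the controls from [2] and splines in tension [10]. The main new step is Lemma 5. It shows that a cascade of $d$ frequency multipliers with factor $R$ amplifies errors only by $R^{O(d)}$, whereas estimating layer by layer gives $R^{O(d^2)}$. This gain makes the upper and lower bounds meet.

## 2 Problem formulation

For $\alpha\in(0,1]$ and $\beta\in[0,1]$ we consider

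$$\min f_{\alpha,\beta}(x,u)\quad\text{s.t.}\quad \dot x=Ax+Bu,\quad x(0)=a,\quad u(t)\in U\ \text{ a.e. on }[0,1],\tag{PQ$_{\alpha,\beta}$}$$

where $x(t)\in\mathbb R^n$, $U=\{u\in\mathbb R^m\mid b_\ell\le u\le b_u\}$ with $b_\ell<b_u$, and

$$f_{\alpha,\beta}=\tfrac12x(1)^TQx(1)+q^Tx(1)+\int_0^1\Big(\tfrac12x^TWx+w^Tx+r^Tu\Big)dt+\beta\|u\|_{L^1}+\tfrac\alpha2\|u\|_{L^2}^2 .$$

All data are constant, and $Q$, $W$ are symmetric and positive semidefinite. The $L^1$-cost is the sum over the components of $u$. We write $\mathcal U$ for the set of admissible controls and $x_u$ for the state belonging to $u$. By strong convexity there is exactly one optimal control $u^{\alpha,\beta}$.

For an integer $\nu\ge2$, the class $\mathcal P(\nu)$ consists of the problems with $n,m\le\nu$ and $\|A\|\le1$ for which $B,Q,W,q,w,r,a,b_\ell,b_u$ have spectral or Euclidean norm at most $\nu$.

The *size* of a piecewise polynomial function is the sum of $1+\text{degree}$ over its pieces. It may be discontinuous, and its mesh is arbitrary. Let $\mathcal N(\nu,\alpha,\beta,\varepsilon)$ be the least number such that every problem in $\mathcal P(\nu)$ admits a piecewise polynomial $\tilde u$ of at most this size with $\|\tilde u-u^{\alpha,\beta}\|_{L^2}\le\varepsilon$. Our lower bound will hold even for the $L^1$-error in a single component.

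Logarithms have base 2, and $s^\pm=\max\{\pm s,0\}$. For vectors, $s^\pm$ and $|s|$ are taken componentwise. The symbol $|\cdot|_\infty$ denotes the maximum norm and the row sum norm. The letters $c,C$ denote positive absolute constants, which may change from line to line.

## 3 Optimality conditions

We split the optimality system into a finite-dimensional part and a strong contraction. Let $1/h$ be an integer, and let $P$ replace a function by its averages on the uniform mesh of size $h$. On pairs $z=(z_0,z_f)$, where $z_0$ is piecewise constant on this mesh and $z_f\in\mathbb R^n$, we use the semidefinite product
$$\langle z,z'\rangle_*=\int_0^1z_0^TWz_0'\,dt+z_f^TQz_f'$$
with seminorm $|\cdot|_*$. Put $\mathcal Lu=(Px_u,x_u(1))$. Then
$$f_{\alpha,\beta}(x_u,u)=\tfrac12|\mathcal Lu|_*^2+\tilde f(u),$$
where $\tilde f$ arises from $f_{\alpha,\beta}$ by deleting the $Q$-term and replacing $x$ by $(I-P)x$ in the $W$-term. The functional $\tilde f$ is strongly convex with modulus $\alpha$. Let $u(z)$ minimize $\langle z,\mathcal Lu\rangle_*+\tilde f(u)$ over $\mathcal U$.

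Let $\varphi(\xi)$ be the minimizer of $\xi^Tu+\beta\sum_i|u_i|+\frac\alpha2u^Tu$ over $U$. Its $i$-th component is a piecewise affine function of $\xi_i$ with at most four kinks and Lipschitz constant $1/\alpha$. Define
$$\Phi_z(u)=\varphi(B^T\lambda+r),\qquad -\dot\lambda=A^T\lambda+W\big((I-P)x_u+z_0\big)+w,\quad\lambda(1)=Qz_f+q.\tag1$$

**Lemma 1.** *Consider a problem in $\mathcal P(\nu)$. Then $u(z)$ is a fixed point of $\Phi_z$, and $\Phi_z$ has Lipschitz constant $2\nu^3h^2/\alpha$ in $L^2$. With $z^*=\mathcal Lu^{\alpha,\beta}$ and $\tau=\alpha/(16\nu^3)$ we have*
$$\|u(z)-u^{\alpha,\beta}\|_{L^2}\le\frac{4\nu^{3/2}}\alpha|z-z^*|_*,\qquad|(1-\tau)z+\tau\mathcal Lu(z)-z^*|_*\le(1-\tau)|z-z^*|_*.\tag2$$

*Proof.* The fixed point equation is the minimum principle for $u(z)$. Let $Su$ be the state with initial value zero. Then $\|Su\|_{L^\infty}\le2.8\,\nu\|u\|_{L^2}$ and $\|\frac d{dt}Su\|_{L^2}\le3.8\,\nu\|u\|_{L^2}$. The linear part of $u\mapsto B^T\lambda$ is $S^*(I-P)W(I-P)S$. By the Poincaré inequality on each cell, its norm is at most $\nu(3.8\,\nu h/\pi)^2\le2\nu^3h^2$.

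The optimality conditions for $u^{\alpha,\beta}$ show that $u(z^*)=u^{\alpha,\beta}$. Put $\zeta=\mathcal Lu(z)-z^*$. The bound for $S$ and strong convexity give
$$\tau|\zeta|_*^2\le\alpha\|u(z)-u(z^*)\|_{L^2}^2\le-\langle z-z^*,\zeta\rangle_*.$$
The first inequality in (2) follows by Cauchy–Schwarz. The second follows by expanding $|(1-\tau)(z-z^*)+\tau\zeta|_*^2$ and using $\tau\le\frac12$. ∎

## 4 Problem transformation

We now transform directed networks into control problems. Let $G$ be convolution on $\mathbb R$ with $\frac12e^{-|s|}$. For bounded continuous $g$, the function $y=Gg$ is the unique bounded solution of $y-y''=g$, and $\|Gg\|_\infty\le\|g\|_\infty$. Fix a power of two $R\ge8$.

A *network* of depth $D$ consists of $n_0$ units $i$ with depths $d_i\in\{1,\dots,D\}$, weights $\Gamma_{il}$ that vanish unless $d_l<d_i$, and bounded continuous inputs $g_i$ on $\mathbb R$ that are affine on $[0,R]$. An *$\eta$-run* is a family of bounded continuous functions with
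$$\tilde\sigma_i=G\Big(g_i+\sum_l\Gamma_{il}\tilde\sigma_l^+\Big)+e_i,\qquad\|e_i\|_\infty\le\eta.\tag3$$
The unique $0$-run is denoted by $\sigma$. For $L\ge2$ and $0<\eta\le1$ we speak of an *$(L,\eta)$-network* if $n_0$, $|\Gamma_{il}|$, $\|g_i\|_\infty$ and $\|\sigma_i\|_\infty$ are at most $L$, and every $\eta$-run satisfies $\|\tilde\sigma_i-\sigma_i\|_\infty\le1/64$ for all $i$.

The first step makes the couplings symmetric. Put $\theta=\eta/(8L^3)$ and $\bar g_i=\theta^{d_i}g_i$. Define $H^d$ by
$$H^d_{ii}=2\theta L^2,\qquad H^d_{il}=H^d_{li}=-\theta^{d_i-d_l}\Gamma_{il}\quad(d_l<d_i),$$
with all other entries zero. In each row, the off-diagonal entries have absolute sum at most $\theta L^2\le1/16$.

**Lemma 2.** *For an $(L,\eta)$-network, the equation $\varsigma=G(\bar g-H^d\varsigma^+)$ has a bounded solution with $\|\theta^{-d_i}\varsigma_i-\sigma_i\|_\infty\le1/64$ for all $i$.*

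*Proof.* Multiply the entries $H^d_{il}$ with $d_l\ge d_i$ by a parameter $\tau\in[0,1]$. The right-hand side is a contraction in the supremum norm, uniformly in $\tau$, so its fixed point depends continuously on $\tau$. The functions $\tilde\sigma_i=\theta^{-d_i}\varsigma_i$ satisfy the equation in (3) with
$$e_i=\tau\,G\Big(\sum_l\theta^{2(d_l-d_i)}\Gamma_{li}\tilde\sigma_l^+-2\theta L^2\tilde\sigma_i^+\Big).$$
The deviation $\max_i\|\tilde\sigma_i-\sigma_i\|_\infty$ is zero for $\tau=0$. Whenever it is at most 1, we have $\|e_i\|_\infty\le3\theta L^2(L+1)\le\eta$, so it is in fact at most $1/64$. By continuity this holds up to $\tau=1$. ∎

The second step places many copies of this solution in one optimal control.

**Lemma 3.** *Consider an $(L,\eta)$-network of depth $D$. Let $M\ge2$ be an integer with $\alpha4^M\le64$. Put $T=2^MR$ and $\mu=2^{-7M-8}\theta^D$, and assume*
$$e^{-R/8}\le2^{-9}\mu\theta^D.\tag4$$
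*Then there is a problem in $\mathcal P(C(n_0+M+R)^2)$ with $A=0$, $Q=0$ and $U=[0,4]^m$ that has the following property. To each unit $i$ belong a control component $u_i$ and a state component $\int_0^tu_i$, and*
$$u_i^{\alpha,\beta}\Big(\frac{s_0+s}T\Big)=\mu\theta^{d_i}\big(\sigma_i(s)+e_i(s_0,s)\big)^+,\qquad|e_i(s_0,s)|\le\frac1{32},\tag5$$
*for all $s\in[R/4,3R/4]$ and each of the $2^{M-2}$ values $s_0=3R,7R,\dots,T-R$.*

*Proof. Step 1: a periodic ramp.* On $[0,T]$ let $Z_1(s)=2s/T-1$ and $Z_{j+1}=2|Z_j|-1$. On every cell $[s_0,s_0+R]$ the functions $Z_1^\pm,\dots,Z_M^\pm$ are affine, and $Z_M^+(s)=(s-s_0)/R$.

The vector $\zeta=(2^{-7j}Z_j)_{j\le M}$ satisfies $\zeta=\pi^0+V|\zeta|$. Here $V$ has the entries $2^{-6}$ on its subdiagonal, and $\pi^0$ is affine in $s$ with $|\pi^0|_\infty\le2^{-7}$. We double the variables and consider, for $p=(p^1,p^2)\in\mathbb R^{2M}$,
$$\Psi(p)=\tfrac12\big\|p^1-p^2-\pi^0-V(p^1+p^2)\big\|_2^2+(p^1)^Tp^2 .$$
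Its gradient is $(I+E)p-\pi^1$. The matrix $E$ is constant and symmetric with $|E|_\infty\le4\cdot2^{-6}+2\cdot2^{-12}<\frac1{10}$, and $\pi^1$ is affine with $|\pi^1|_\infty\le2^{-6}$. At $\hat p=(\zeta^+,\zeta^-)$ the gradient equals $(\zeta^-,\zeta^+)$. With $H^s=\frac14I+\frac54E$ we therefore have
$$\big(\tfrac54\pi^1-H^s\hat p\big)^+=\big(\hat p-\tfrac54(\zeta^-,\zeta^+)\big)^+=\hat p.\tag6$$

*Step 2: coupling.* Write $\bar g(s)=g^0+g^1s/R$ on $[0,R]$, so that $|g^0|_\infty\le\theta L$ and $|g^1|_\infty\le2\theta L$. Let $\mathbf e$ be the unit vector with $\mathbf e^T\hat p=\zeta_M^+$, and put
$$H=\begin{pmatrix}H^s&-2^{7M}\mu\,\mathbf e\,(g^1)^T\\-2^{7M}\mu\,g^1\mathbf e^T&H^d\end{pmatrix},\qquad\pi=\begin{pmatrix}\frac54\pi^1\\ \mu g^0\end{pmatrix}.$$
The bounds above give $H_{ii}\ge\sum_{l\ne i}|H_{il}|$, $|H|_\infty\le\frac12$ and $|\pi|_\infty\le1$.

Let $y=G_Tg$ solve $y-y''=g$ with $y'(0)=y(T)=0$. By the maximum principle, $G_T$ has norm at most 1 in $C[0,T]$. Hence
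$$v=(\pi-G_THv)^+\tag7$$
has a unique continuous solution, and $|v|_\infty\le2$. The function $\xi=G_THv$ satisfies $|\xi|_\infty\le1$ and $\xi-\xi''=H(\pi-\xi)^+$.

On a cell $[s_0,s_0+R]$ we compare $\xi$ with
$$\hat\xi=\big(H^s\hat p,\ \mu g^0-\mu\varsigma(\cdot-s_0)\big),$$
which also satisfies $|\hat\xi|_\infty\le1$. By (6), $(\pi-\hat\xi)^+=(\hat p,\mu\varsigma^+(\cdot-s_0))$. Since $\hat p$ is affine on the cell, Lemma 2 gives
$$\hat\xi-\hat\xi''-H(\pi-\hat\xi)^+=\big(2^{7M}\mu^2\,\mathbf e\,(g^1)^T\varsigma^+(\cdot-s_0),\ 0\big).$$
This residual has maximum norm at most $\rho:=2^{7M}\mu^2=\mu\theta^D/256$. We claim that $\delta=\xi-\hat\xi$ satisfies
$$|\delta(s)|_\infty\le\phi(s):=2\rho+2e^{-(s-s_0)/2}+2e^{-(s_0+R-s)/2}.$$
Otherwise the maximum of $\pm\delta_i(s)-\phi(s)$ over $i$, $s$ and the sign is positive, and it is attained in the interior of the cell. At that point $\pm\delta_i=|\delta|_\infty>\phi$, and so
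$$\pm\delta_i''\ge\tfrac12|\delta|_\infty-\rho>\tfrac12(\phi-2\rho)\ge\phi''.$$
This is impossible at a maximum.

By (4), $\phi\le\mu\theta^D/64$ on the middle half of the cell. Together with Lemma 2 and $v=(\pi-\xi)^+$, this shows that $v_i(s_0+s)$ equals the right-hand side of (5).

*Step 3: the control problem.* Write $H=F^TF$, where $F$ has the rows
$$|H_{il}|^{1/2}\big(\mathbf e_i+\operatorname{sign}(H_{il})\mathbf e_l\big)^T\quad(i<l),\qquad\Big(H_{ii}-\sum_{l\neq i}|H_{il}|\Big)^{1/2}\mathbf e_i^T .$$
Take controls $u=(u^0,u^1,u^2)$ with components in $[0,4]$, the equations
$$\dot x^1=u^1-u^2-Fu^0,\qquad\dot x^2=u^0,\qquad x(0)=0,$$
and the cost
$$\alpha\int_0^1\Big(\tfrac12T^2\|x^1\|_2^2-\pi(Tt)^Tu^0\Big)dt-\beta\int_0^1\sum_iu_i\,dt+\beta\|u\|_{L^1}+\tfrac\alpha2\|u\|_{L^2}^2 .$$
Since $\pi$ is affine and $\int_0^1(1-t)u^0\,dt=\int_0^1x^2\,dt$, this cost can be written with constant coefficients. Since $\alpha T^2\le64R^2$, the problem lies in the stated class.

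The two $\beta$-terms cancel on $\mathcal U$. In the time $s=Tt$, with $J=\int_0^s$ and norms in $L^2(0,T)$, the cost is a positive multiple of
$$\tfrac12\|u\|^2+\tfrac12\|J(u^1-u^2-Fu^0)\|^2-\langle\pi,u^0\rangle.$$
Put $y=G_TFv$, so that $|y|_\infty<3$, and take $u=(v,y^+,y^-)$. Then $J(y-Fv)=y'$ and $J^*y'=-y$. The gradient at $u$ is therefore
$$(v+G_THv-\pi,\ y^-,\ y^+).$$
By (7), each of its components is nonnegative and vanishes where the corresponding control is positive. Hence $u$ is optimal. ∎

*Remark 1.* For $\beta>0$ no control bound needs to be active. Multiplying $\pi$ by $\beta/2$ multiplies the solution and the above gradient by $\beta/2$. The gradient is then at most $2\beta$, so the scaled control is also optimal for $U=[-4,4]^m$. Thus the $L^1$-cost alone produces the behavior studied below.

## 5 Oscillation of solutions

We construct a network in which every layer multiplies the frequency by $R$. Call a continuous function *$\kappa$-linear* if it is affine between consecutive points of $\kappa\mathbb Z$. The function
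$$\chi_\kappa(s)=\frac{\sinh\big((\kappa-|s|)^+\big)}{2\cosh\kappa-2}$$
is an even probability density supported in $[-\kappa,\kappa]$. Computing $\chi_\kappa-\chi_\kappa''$ shows that, for bounded $\kappa$-linear $\ell$,
$$\chi_\kappa*\ell=G\ell^\sharp,\qquad\ell^\sharp:=\ell+\frac{2\ell-\ell(\cdot-\kappa)-\ell(\cdot+\kappa)}{2\cosh\kappa-2}.\tag8$$
The function $\ell^\sharp$ is again $\kappa$-linear, and $\|\ell^\sharp\|_\infty\le(1+4\kappa^{-2})\|\ell\|_\infty$.

Let $\Delta(s)=s$ on $[-4,4]$ and $\Delta(s+8)=-\Delta(s)$. For $\tau\in\mathbb R$, let $\ell_\tau$ be the $\kappa$-linear interpolant of $\Delta((\cdot-\tau)/\kappa)$. For $i=0,\dots,7$, let $\Lambda_i$ be the $\kappa$-linear, $8\kappa$-antiperiodic function that equals 1 at $(i+4)\kappa$ and 0 at the other nodes in $[i\kappa,(i+8)\kappa]$. Put
$$\gamma_\tau=\chi_\kappa*\ell_\tau,\qquad\bar\gamma_i=\gamma_{i\kappa}+\chi_\kappa*\Lambda_i .$$
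These functions are $8\kappa$-antiperiodic. We have $\gamma_\tau(s)=(s-\tau)/\kappa$ for $|s-\tau|\le2\kappa$, and $\gamma_\tau\ge1$ on $[\tau+2\kappa,\tau+6\kappa]$. The two summands of $\bar\gamma_i$ have the same sign. Hence, for $\gamma=\gamma_\tau$, and for $\gamma=\bar\gamma_i$ with $\tau=i\kappa$,
$$\min\{1,\operatorname{dist}(s,\tau+8\kappa\mathbb Z)/\kappa\}\le|\gamma(s)|\le5.\tag9$$
Moreover $|\bar\gamma_i|-|\gamma_{i\kappa}|=\chi_\kappa*|\Lambda_i|$. Every $\gamma_\tau$ is a linear combination of the functions $\bar\gamma_i-\gamma_{i\kappa}$ with coefficients in $[-4,4]$.

**Lemma 4.** *Let $g$ be continuous, $8\kappa$-periodic and piecewise affine. Let $\mathcal T$ be the set of its kinks in $[0,8\kappa)$, and let $g'$ jump by $2c_\tau/\kappa$ at $\tau\in\mathcal T$. Then $g$ is a linear combination of the functions $|\gamma_\tau|$, $\tau\in\mathcal T$, and $|\gamma_{i\kappa}|$, $|\bar\gamma_i|$, $0\le i\le7$. The coefficients have absolute sum at most $C(\|g\|_\infty+\sum|c_\tau|)$.*

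*Proof.* Put $\ell=\sum c_\tau|\ell_\tau|-g$. The kinks of $|\ell_\tau|$ at its zeros cancel those of $g$, so
$$\ell''=\sum c_\tau\operatorname{sign}(\ell_\tau)\,\ell_\tau''.$$
In particular $\ell$ is $\kappa$-linear and $8\kappa$-periodic.

Since $\chi_\kappa$ has mass one and mean zero, there is a continuous $\tilde\chi$ supported in $[-\kappa,\kappa]$ such that $\chi_\kappa*y-y=\tilde\chi*y''$ for all piecewise affine continuous $y$. The kinks of $\ell_\tau$ have distance at least $3\kappa$ from its zeros, and $\gamma_\tau$ has the sign of $\ell_\tau$. Therefore
$$|\gamma_\tau|-|\ell_\tau|=\tilde\chi*\big(\operatorname{sign}(\ell_\tau)\ell_\tau''\big).$$
Summation gives $\sum c_\tau|\gamma_\tau|=g+\ell+\tilde\chi*\ell''=g+\chi_\kappa*\ell$. Thus
$$g=\sum_{\tau\in\mathcal T}c_\tau|\gamma_\tau|-\sum_{i=0}^7\ell\big((i+4)\kappa\big)\big(|\bar\gamma_i|-|\gamma_{i\kappa}|\big).\qquad∎$$

Fix $d\ge2$ and put $\kappa_j=R^{1-j}$ and $h_j=8\kappa_j$ for $j=0,\dots,d$. Let $X_j$ be the vector of the $8R+8$ functions $\gamma_\tau$, $\tau\in(\kappa_j/R)\mathbb Z\cap[0,h_j)$, and $\bar\gamma_0,\dots,\bar\gamma_7$, all formed with $\kappa=\kappa_j$.

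By (8), each component of $X_{j+1}$ has the form $Gg$, where $g$ is $\kappa_{j+1}$-linear and $\|g\|_\infty\le25\kappa_{j+1}^{-2}$. Since $R$ is even, $g$ has period $h_j$. It has at most $8R$ kinks per period, each with $|c_\tau|\le2R\|g\|_\infty$. Lemma 4 yields matrices $\Gamma_j$ with
$$X_{j+1}=G\Gamma_j|X_j|,\qquad|\Gamma_j|_\infty\le CR^2h_{j+1}^{-2}.\tag{10}$$

We take the components of $X_j$ and $-X_j$ as units of depth $j+1$, and use $|X_j|=X_j^++(-X_j)^+$. The units of depth 1 receive the $R$-linear inputs given by (8). This defines a network of depth $d+1$ with $16(R+1)(d+1)$ units, which we call the *cascade*.

**Lemma 5.** *There is an absolute constant $C_0$ such that, for $\eta\le R^{-3C_0d}$, every $\eta$-run of the cascade satisfies $\|\tilde\sigma_i-\sigma_i\|_\infty\le R^{C_0d}\eta$ for all $i$. In particular, the cascade is an $(R^{Cd},R^{-Cd})$-network.*

*Proof. Step 1: the linearization.* Let $D_l$ be multiplication by $\operatorname{diag}(\operatorname{sign}X_l)$. For $0\le i<j\le d$ put
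$$\mathcal A=(D_{j-1}G\Gamma_{j-2})\cdots(D_{i+1}G\Gamma_i),\qquad\mathcal K_{ji}=G\Gamma_{j-1}\mathcal A,$$
where $\mathcal A=I$ if $j=i+1$. We work in the spaces $L^1_\pm$ and $L^\infty_\pm$ of functions $y$ for which $e^{\pm s/2}|y(s)|_\infty$ is integrable or bounded, respectively. The operator $G$ is bounded on $L^1_\pm$ and from $L^1_\pm$ to $L^\infty_\pm$.

Let $S_hy=y(\cdot-h)$. Since $X_l$ is $h_l$-antiperiodic,
$$(I+S_{h_l})D_l=D_l(I-S_{h_l}).$$
Furthermore $S_{h_l}$ commutes with $G$, with all $\Gamma_{l'}$, and with $D_{l'}$ for $l'>l$. For $\Pi=\prod_{l=i+1}^{j-1}(I+S_{h_l})$ we obtain
$$\Pi^2\mathcal A=\big(D_{j-1}(I-S_{h_{j-1}})^2G\Gamma_{j-2}\big)\cdots\big(D_{i+1}(I-S_{h_{i+1}})^2G\Gamma_i\big).\tag{11}$$

The second difference $(I-S_h)^2y$ is $h^2$ times an average of $y''$ over an interval of length $2h$, and $(Gy)''=Gy-y$. Hence $(I-S_h)^2G$ has norm at most $Ch^2$ on $L^1_\pm$ for $h\le8$. All $h_l$ with $l\ge1$ are at most 8. By (10), the operator (11) has norm at most $(CR^2)^d$.

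To invert $\Pi$, we use the identity
$$(I-S_{h_d})(I+S_{h_d})(I+S_{2h_d})(I+S_{4h_d})\cdots(I+S_8)=I-S_{16}.$$
On $L^1_\pm$, the shift $S_{16}$ is $e^{\pm8}$ times an invertible isometry. So $I-S_{16}$ has an inverse of norm at most 2. The left-hand side has at most $d\log R$ commuting factors, each of norm at most $1+e^4$, and the factors of $\Pi$ are distinct ones among them. Consequently $\Pi$ is invertible and $\|\Pi^{-1}\|\le R^{Cd}$.

It follows that $\mathcal K_{ji}:L^1_\pm\to L^\infty_\pm$ has norm at most $R^{Cd}$ for both signs. If $y$ is supported in $[s',s'+1]$, this gives
$$|\mathcal K_{ji}y(s)|_\infty\le R^{Cd}e^{-|s-s'|/2}\int|y|_\infty\,ds .$$
Summing over unit intervals, we obtain for all bounded $y$
$$\|\mathcal K_{ji}y\|_\infty\le R^{Cd}\,[y],\qquad[y]:=\sup_{s'}\max_l\int_{s'}^{s'+1}|y_l|\,ds.\tag{12}$$

*Step 2: the remainder.* In an $\eta$-run, the units of depth $j+1$ equal $\pm Y_j$ up to errors of size $\eta$. Here $Y_0=X_0$ and $Y_{j+1}=G\Gamma_j(|Y_j|+e^j)$ with $\|e^j\|_\infty\le2\eta$. The differences $E_j=Y_j-X_j$ satisfy $E_0=0$ and
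$$E_{j+1}=G\Gamma_j(D_jE_j+y^j),\qquad y^j=e^j+|X_j+E_j|-|X_j|-D_jE_j .$$
A component of $y^j-e^j$ is bounded by $2\|E_j\|_\infty$. It vanishes wherever the corresponding component of $|X_j|$ exceeds $\|E_j\|_\infty$. For $j\ge1$, by (9), the remaining set has measure at most $C\|E_j\|_\infty$ in each unit interval. Thus $[y^j]\le2\eta+C'\|E_j\|_\infty^2$ with an absolute constant $C'$.

Since $E_j=\sum_{i<j}\mathcal K_{ji}y^i$, estimate (12) gives
$$\|E_j\|_\infty\le K\max_{i<j}\big(2\eta+C'\|E_i\|_\infty^2\big),\qquad K=R^{Cd}.$$
If $9C'K^2\eta\le1$, induction yields $\|E_j\|_\infty\le3K\eta$ for all $j$. It suffices to choose $C_0$ with $R^{C_0d}\ge\max\{4K,9C'\}$. ∎

## 6 Discretization

**Theorem 1.** *Let $k\ge1$ be an integer, $\alpha\in(0,1]$, $\beta\in[0,1]$ and $\varepsilon\in(0,\frac12]$, with $\log(1/(\alpha\varepsilon))\le\nu$. For every problem in $\mathcal P(\nu)$ there is an admissible piecewise polynomial control $\tilde u$ with $\|\tilde u-u^{\alpha,\beta}\|_{L^2}\le\varepsilon$ and size at most*
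$$\nu^{Ck}\alpha^{-1/2}\varepsilon^{-1/k}.\tag{13}$$
*If the data, including $\alpha,\beta,\varepsilon$, are rational with total encoding length at most $\nu$, then such a control can be computed with $\nu^{Ck}\alpha^{-3/2}(\alpha\varepsilon)^{-1/k}$ bit operations.*

*Proof.* Since $(\alpha\varepsilon)^{-1/\nu}\le2$, we may assume $k\le\nu$.

*Step 1: approximation of $u(z)$.* Let $\eta\in(0,1)$ with $\log(1/\eta)\le C\nu$. Choose $h$ as the largest power of two with
$$\varrho:=2\nu^3h^2/\alpha\le\tfrac12\big(\eta/(4\nu)\big)^{1/k}.$$
Then $1/h\le\nu^C\alpha^{-1/2}\eta^{-1/k}$. Let $z$ have entries bounded by $\nu^C$.

Starting from the constant control $b_\ell$, we apply $\Phi_z$ $k$ times. In the variation of constants formulas for $x_u$ and $\lambda$, we replace the matrix exponential by its Taylor polynomial of degree $\lceil C\nu\rceil$. Since $\|A\|\le1$, this changes the result of each step by at most $\eta/8$ if $C$ is large. All iterates are admissible. Even if each step has an error of $\eta/4$, Lemma 1 bounds the final error by $2\nu\varrho^k+\eta/2\le\eta$.

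Suppose an iterate is piecewise polynomial on a refinement of the uniform mesh. Then the approximation of $B^T\lambda+r$ is piecewise polynomial on the same partition, and its degree is larger by at most $C\nu$. All degrees are therefore at most $C\nu^2$. To apply $\varphi$, we cut each piece where a nonconstant component meets one of its four kink values. This multiplies the number of pieces by at most $C\nu^3$. After $k$ steps the size is at most
$$\nu^{Ck}\alpha^{-1/2}\eta^{-1/k}.\tag{14}$$
The choice $z=z^*$, $\eta=\varepsilon$ proves (13).

*Step 2: rational arithmetic.* Let $z$ have dyadic entries with $\nu^C$ bits. We enclose the cut points in intervals of length at most $2^{1-b}$ with endpoints in $2^{-b}\mathbb Z$, and use the control $b_\ell$ on these intervals. The logarithm of (14) is polynomial in $\nu$, so some $b\le\nu^C$ makes the additional error per step at most $\eta/8$. The enclosures are found in polynomial time per piece by Sturm sequences and bisection.

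All other operations are exact. The integrals are obtained in one sweep through the partition, by accumulating moments. All breakpoints lie in $2^{-b}\mathbb Z$, so each step adds at most $\nu^C$ bits to a common denominator of all coefficients and to their numerators. Hence (14), with a larger $C$, also bounds the number of bit operations.

*Step 3: approximation of $z^*$.* Take $\eta=\alpha\varepsilon\nu^{-C_1}$ with a large integer constant $C_1$. Starting at $z=0$, iterate
$$z\leftarrow(1-\tau)z+\tau\mathcal Lu(z).$$
Here $u(z)$ is computed by Steps 1 and 2, and each update is rounded with error at most $\tau\eta$ per entry. The entries of $z$ remain bounded by $\nu^C$. By (2), after $j$ iterations
$$|z-z^*|_*\le\nu^C\big((1-\tau)^j+\eta\big).$$
So $\nu^{C}/\alpha$ iterations give an admissible control $\hat u$ with $\|\hat u-u^{\alpha,\beta}\|_{L^2}\le\nu^C\eta/\alpha$.

We run this procedure with $\alpha\eta$ in place of $\eta$ and $2k$ in place of $k$. This respects the claimed time bound and gives $|\mathcal L\hat u-z^*|_*\le\alpha\varepsilon\nu^{C-C_1}$ for every meshsize $h$. Finally we apply Steps 1 and 2 once with accuracy $\varepsilon/2$ and a rounded value of $z=\mathcal L\hat u$. By (2), the result has error at most $\varepsilon$, and its size obeys (13). ∎

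The next theorem shows that no choice of mesh and degrees does essentially better.

**Theorem 2.** *There are absolute constants $c,C>0$ such that for all $\nu\ge2$, $\alpha\in(0,1]$, $\beta\in[0,1]$ and $\varepsilon$ with*
$$C\log(\nu/\alpha)\le\log(1/\varepsilon)\le\nu^c\tag{15}$$
*we have*
$$\alpha^{-1/2}\,2^{c\sqrt{\log\nu\,\log(1/\varepsilon)}}\ \le\ \mathcal N(\nu,\alpha,\beta,\varepsilon)\ \le\ \alpha^{-1/2}\,2^{C\sqrt{\log\nu\,\log(1/\varepsilon)}}.$$
*The lower bound holds already for problems with $A=0$ and $Q=0$, and for the $L^1$-error in one control component.*

*Proof.* Put $p=\log(1/\varepsilon)$. The upper bound is (13) with $k=\lceil\sqrt{p/\log\nu}\,\rceil$.

For the lower bound, let $R$ be the largest power of two not exceeding $\nu^{1/8}$. Let $d=\lfloor c_0\sqrt{p/\log R}\rfloor$, and let $M\ge2$ be minimal with $2^{M-2}\ge\alpha^{-1/2}$. Then $\alpha4^M\le64$. We take $c\le1/16$, then $c_0$ small, and then the constant $C$ in (15) large. This forces $\nu$ to be large and $d\ge2$.

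Consider the cascade, which has depth $D=d+1$. By Lemma 5, $\log(1/\theta)=O(d\log R)$. Hence $\omega:=\mu\theta^D$ satisfies
$$\log(1/\omega)=7M+8+O(d^2\log R)\le p/2.$$
Since $p\le\nu^{1/16}$, condition (4) holds, and the problem of Lemma 3 lies in $\mathcal P(\nu)$.

Let $i$ be the unit $\gamma_0$ in the last layer. It has period $16\kappa_d$. It is at least 1 on one quarter of each period and at most $-1$ on another. The intervals on which (5) holds have total length $1/8$ in the variable $t$, and they consist of
$$K=2^{M-2}R^d/32$$
full periods. In each period, $u_i^{\alpha,\beta}\ge\frac{31}{32}\omega$ on one quarter and $u_i^{\alpha,\beta}=0$ on another.

Let $\tilde u$ have size at most $K/2$. Then $\tilde u_i-\omega/2$ has at most $K/2$ breakpoints and isolated zeros altogether. So it does not change sign on at least $K/2$ of the periods. On a quarter of each such period the error is at least $\omega/4$. Hence
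$$\|\tilde u_i-u_i^{\alpha,\beta}\|_{L^1}\ge\frac K2\cdot\frac1{32K}\cdot\frac\omega4=\frac\omega{256}>\varepsilon.$$
It follows that $\mathcal N>K/2\ge\alpha^{-1/2}R^d/64$. Since $d\log R\ge\frac{c_0}8\sqrt{p\log\nu}$, the assertion follows after decreasing $c$. ∎

*Remark 2.* Let $c,C$ be the constants of Theorem 2. Suppose that, for some large $k$, the bound (13) could be replaced by $O(\nu^{g}\alpha^{-g'}\varepsilon^{-1/k})$.

- Taking $\alpha=1$, $\log(1/\varepsilon)=(ck/2)^2\log\nu$ and $\nu\to\infty$ gives $g\ge c^2k/4$.
- Taking $\varepsilon=\alpha^{2C}$, $\nu=\lceil(\log(1/\varepsilon))^{1/c}\rceil$ and $\alpha\to0$ gives $g'\ge\frac12-2C/k$.

Thus order $k$ costs a factor $\nu^{\Theta(k)}$, and $1/2$ is the smallest exponent of $1/\alpha$ that works for all orders.

## 7 Evaluation of solutions

Theorem 2 leaves open whether a single value of the solution can be found faster, without writing down the control. Fix rational $\alpha\in(0,1]$ and $\beta\in[0,1]$. The *evaluation problem* has as input $\nu$, a rational problem in $\mathcal P(\nu)$, a rational $t\in[0,1]$ and $\varepsilon=2^{-p}$. The encoding length and $p$ are at most $\nu$. The output is the optimal state at time $t$, up to an error $\varepsilon$. By Theorem 1, this can be computed in time
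$$O(\nu^{Ck}\varepsilon^{-1/k})\ \text{ for every }k,\qquad\text{and hence in time }\ \nu^{O(1)}2^{C\sqrt{p\log\nu}}.$$

The *exponential time hypothesis* of Impagliazzo/Paturi [11] states that, for some $\lambda_0>0$, no deterministic algorithm decides the satisfiability of 3-CNF formulas with $N$ variables in time $O(2^{\lambda_0N})$.

**Theorem 3.** *Assume the exponential time hypothesis. There is $c>0$ such that, for all fixed $\alpha,\beta$ as above and every $k\ge1/c$, no deterministic algorithm solves the evaluation problem in time $O(\nu^{ck}\varepsilon^{-1/k})$. Nor does any such algorithm solve it in time $\nu^{O(1)}2^{\sqrt{c\,p\log\nu}}$.*

*Proof.* Fix $d\ge2$ and consider a formula with $N$ variables and at most $8N^3$ clauses, where $N$ is large in terms of $d$, $\alpha$ and $\beta$. Put
$$R=2^{\lceil(N+3)/d\rceil},\qquad\delta=2^{-N},\qquad\kappa=\delta/32.$$
We call the intervals $[j\delta,(j+1)\delta)$ *slots*. The first $N$ binary digits of the fractional part of $s$ are constant on each slot, and they define a truth assignment. We extend the cascade so that it tests one assignment per slot.

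*Step 1: available signals.* Let $\ell$ be $\kappa$-linear and bounded by $C\kappa^{-2}$. Suppose it has a period in $[\delta,1]$ that is a power of two, and at most $C$ kinks per period. This period lies in $[h_j/R,h_j]$ for some $1\le j\le d$.

Apply Lemma 4 with meshsize $\kappa_j$ to $\ell^\sharp$. It involves $O(R)$ functions $\gamma_\tau$. These are linear combinations of the components of $X_j$, so we may add $\pm\gamma_\tau$ as units of depth $j+1$. By (8), $\chi_\kappa*\ell$ can then be used as a summand in any unit of depth at least $d+2$, with weights bounded by $R^{Cd}$.

We use the following signals of this kind.

- $\zeta_1,\dots,\zeta_N$ come from the $\kappa$-linear interpolants of the digit functions. They equal the digits at distance at least $2\kappa$ from the ends of the slots.
- $\psi_1$ is the $\delta$-periodic train of pulses $\chi_\kappa*\ell^1$, centered at the midpoints of the slots, where $\ell^1(s)=(1-|s|/\kappa)^+$. Each pulse has values in $[0,1]$ and support in $[-2\kappa,2\kappa]$. It is at least $1/2$ at 0, and hence at least $1/4$ on $[-\kappa/4,\kappa/4]$.
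- $\psi_2$ is the corresponding train of pulses $\chi_\kappa*(\ell^2)^\sharp$, where $\ell^2(s)=\min\{1,(5-|s|/\kappa)^+\}$. Each pulse is bounded by $5\kappa^{-2}$ and supported in $[-7\kappa,7\kappa]$. By (8), its image under $G$ is $\psi=\chi_\kappa*\chi_\kappa*\ell^2$. This function is nonnegative, is supported in $[-7\kappa,7\kappa]$, and equals 1 on $[-2\kappa,2\kappa]$.

*Step 2: the test.* For each clause, let $\Sigma$ be the sum of its literals, written as $\zeta_i$ or $1-\zeta_i$. Add two units of depth $d+2$,
$$\sigma'=10\kappa^{-2}\big(\tfrac12-\Sigma\big),\qquad\sigma''=\sigma'+\psi_2 .$$
The difference $(\sigma'')^+-(\sigma')^+$ equals $\psi_2$ on the slots whose assignment violates the clause, and it vanishes on all other slots. Add a last unit of depth $D=d+3$,
$$\sigma_{\rm out}=\psi_1-\tfrac18-G\sum_{\text{clauses}}\big((\sigma'')^+-(\sigma')^+\big).$$
On each slot, the term containing $G$ is a translate of $\psi$ times the number of violated clauses. If the formula is unsatisfiable, then $\sigma_{\rm out}\le-1/8$ everywhere. Otherwise $\sigma_{\rm out}\ge1/8$ on an interval of length $\kappa/2$ in every satisfying slot.

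The network has $O(R(d+N)+N^3)$ units, and its bounds hold with $L=R^{Cd}$. Each of the three stages added to the cascade amplifies errors by at most $2L^2$. By Lemma 5 it is an $(R^{Cd},R^{-Cd})$-network.

*Step 3: the reduction.* Apply Lemma 3 with $M=2$. Condition (4) holds because $R$ grows exponentially in $N$. By (5), the integral of $u^{\alpha,\beta}_{\rm out}$ over $[13/16,15/16]$ is zero in the unsatisfiable case, and it is at least $\mu\theta^D\kappa/(32T)$ otherwise. Choose the largest $\varepsilon=2^{-p}$ for which this gap is at least $8\varepsilon$. Then $p\le C_1dN$ with an absolute constant $C_1$.

The entries of $F$ and $\pi$ are given by explicit formulas in rational operations, $\cosh$ and square roots. We round them to $O(p)$ bits. Equation (7), now with $H=F^TF$ for the rounded $F$, remains a contraction, and its solution changes by at most $\varepsilon/2$. Step 3 of the proof of Lemma 3 applies unchanged. Hence two evaluations of the optimal state, at $t=13/16$ and $t=15/16$, decide satisfiability.

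The parameter $\nu$ of this instance and the time to construct it are polynomial in $R$, $d$ and $N$. For large $N$, both are at most $2^{C_2N/d}$ with an absolute constant $C_2$.

Now suppose that an algorithm runs in time $O(\nu^{ck}\varepsilon^{-1/k})$, and take $d=\lfloor\lambda_0k/(4C_1)\rfloor$. Then $\varepsilon^{-1/k}\le2^{\lambda_0N/4}$. If $c$ is small in terms of $\lambda_0$ and $k\ge1/c$, then $d\ge2$, and both $\nu^{ck}$ and the construction time are at most $2^{\lambda_0N/4}$. Satisfiability is thus decided in time $O(2^{\lambda_0N/2})$, contrary to the hypothesis.

The second assertion follows from the first for large $k$, since $\sqrt{c\,p\log\nu}\le p/k+\frac14ck\log\nu$. ∎

*Remark 3.* Theorem 2 is unconditional and identifies the exponent of $\alpha$ for the number of degrees of freedom. Theorem 3 concerns fixed $\alpha$. We do not claim that the factor $\alpha^{-3/2}$ in the running time of Theorem 1 is optimal.

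## References

1. Alt, W., Seydenschwanz, M.: Regularization and discretization of linear-quadratic control problems. Control and Cybernetics 40(4) (2011) 903–920
2. Schneider, C., Alt, W.: Regularization of linear-quadratic control problems with $L^1$-control cost. In: System Modeling and Optimization (CSMO 2013). Springer (2014) 296–305
3. Dontchev, A.L., Hager, W.W., Veliov, V.M.: Second-order Runge–Kutta approximations in control constrained optimal control. SIAM Journal on Numerical Analysis 38 (2000) 202–226
4. Hager, W.W., Hou, H., Mohapatra, S., Rao, A.V.: Convergence rate for a Radau hp collocation method applied to constrained optimal control. arXiv:1605.02121 (2016)
5. Nita, L., Vila, E.M.G., Zagorowska, M.A., Kerrigan, E.C., Nie, Y., McInerney, I., Falugi, P.: Fast and accurate method for computing non-smooth solutions to constrained control problems. arXiv:2205.08613 (2022)
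6. Sussmann, H.J.: Bounds on the number of switchings for trajectories of piecewise analytic vector fields. Journal of Differential Equations 43 (1982) 399–418
7. Telgarsky, M.: Benefits of depth in neural networks. In: Conference on Learning Theory (2016)
8. Šíma, J., Orponen, P.: Continuous-time symmetric Hopfield nets are computationally universal. Neural Computation 15 (2003) 693–733
9. Kawamura, A.: Lipschitz continuous ordinary differential equations are polynomial-space complete. Computational Complexity 19 (2010) 305–332
10. Schweikert, D.G.: An interpolation curve using a spline in tension. Journal of Mathematics and Physics 45 (1966) 312–317
11. Impagliazzo, R., Paturi, R.: On the complexity of $k$-SAT. Journal of Computer and System Sciences 62 (2001) 367–375
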